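# THE COMPLEXITY OF OBLIQUE PROJECTION ALGORITHMS FOR BOXED CONVEX FEASIBILITY PROBLEMS IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

The acceleration obtainable from diagonal weights is studied for convex feasibility problems in $\mathbb R^n$ in which every set confines the components that it involves to $[0,1]$. For $m$ intersecting sets, a fully simultaneous algorithm with seminorm-induced oblique projections finds a point within $\varepsilon$ of every set, in the maximum norm, in $O(\varepsilon^{-1}\log (mn))$ iterations. For fixed $m\ge2$, small $\varepsilon$, and $n$ at least a fixed power of $1/\varepsilon$, this order is optimal among all algorithms, deterministic or randomized, that access the sets only through projections. If the ratio of the largest to the smallest weight is limited to $\kappa$, and $n/\kappa$ is at least a fixed power of $1/\varepsilon$, the optimal order is $\varepsilon^{-1}\log n+\varepsilon^{-2}\log(n/\kappa)$. The upper bounds extend to the inconsistent case.

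## 1. Introduction

The component averaging method of Censor, Gordon, and Gordon [3] speeds up simultaneous projections for sparse linear systems by giving each component its own weight. Censor and Elfving [2] carried the idea over to general convex sets by means of seminorm-induced oblique projections. They proved convergence for *fair* weights, whose nonzero entries stay above a positive constant, and asked whether this requirement can be weakened. The weights were introduced for speed, but [2] contains no estimate of speed.

This leaves some basic questions. Can oblique projections onto general convex sets outperform *every* algorithm built from orthogonal projections? If so, by how much, and how should the weights be chosen? What is lost by keeping them fair?

We answer these questions for *boxed* problems, in which each set confines the components that it involves to $[0,1]$, as is natural for gray values in an image. Accuracy is measured in the maximum norm, so it is demanded in every component. We count rounds of projections, one onto each set, and call the ratio of the largest to the smallest weight in a projection its *spread*. For a fixed number $m\ge 2$ of sets, small $\varepsilon$, and $n\ge\varepsilon^{-10}$, the optimal number of rounds with spread at most $\kappa$ is of order

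$$\frac{\log n}{\varepsilon}\quad\text{if }\kappa\ge mn,\qquad\qquad \frac{\log n}{\varepsilon}+\frac{\log(n/\kappa)}{\varepsilon^2}\quad\text{if }1\le\kappa\le n\varepsilon^{300}. \tag{1.1}$$

Orthogonal projections are the case $\kappa=1$. Thus, in high dimension, diagonal weights gain a factor of order exactly $1/\varepsilon$. Fair weights gain at most a constant factor, even if their lower bound is allowed to be $n^{-\theta}$ with a fixed $\theta<1$.

The model and the main theorem are in Section 2. In Section 3, we construct one algorithmic scheme which attains both orders in (1.1). It doubles a weight whenever a residual has accumulated in its component. Section 4 treats the inconsistent case. Section 5 shows that no choice of weights does better, and that sequential or block-iterative control saves at most a logarithmic factor when $m\le n$. Section 6 proves the lower bound for limited spread. It also shows that, for deterministic algorithms, weights fixed in advance gain at most a constant factor, whatever their spread.

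Our work is related to several lines of research. With fixed weights and a linear correction term, the scheme is the alternating direction method of multipliers [5] in Pierra's product space [14]; compare Spingarn [17]. Adaptive scalings for such methods, with trajectory-dependent guarantees, were recently studied by Zhang, Gao, and Udell [19].

The closest earlier upper bound is due to Sherman [16]; see also Jambulapati and Tian [10]. For *linear* constraints over a box, Sherman obtained the rate $1/\varepsilon$, up to logarithms, although accelerated gradient rates are in general impossible in the maximum norm [8]. The idea of letting dual variables control a diagonal quadratic is his, and his framework may well yield the first bound in (1.1) up to logarithms. Coordinatewise increases of weights on a domain of bounded maximum-norm diameter also appear in Ene, Nguyen, and Vladu [6]. The order $\varepsilon^{-2}\log n$ is familiar from exponential weighting with a linear optimization oracle [15].

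Klein and Young [11] used random matrices to prove that the latter order is optimal for Dantzig–Wolfe-type algorithms. Their bound does not cover projections, which can return mixtures of many extreme points. Recent bounds for matrix-vector products [4] also concern a different oracle. We use the method of resisting oracles and chains of hidden data of Nemirovski and Yudin [13]. Splitting a chain between proximal oracles is an idea of Woodworth and Srebro [18], and hiding its links among many functions is used in [1]. To our knowledge, the weight-doubling scheme, the matching bounds (1.1), and the resulting separation of oblique from orthogonal projections are new.

The results have limits. The upper bounds need the box. Without it, the problem includes $\ell_\infty$ regression by weighted least squares, where known bounds grow polynomially with the dimension [7]. The lower bounds use high-dimensional sets that involve all components. We do not determine the order for $n\varepsilon^{300}<\kappa<mn$, and we have not optimized the exponents 10 and 300.

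## 2. Seminorm-induced oblique projections and their spread

For $J\subseteq\{1,\dots,n\}$, let $x_{[J]}$ be the restriction of $x$ to $J$. For a symmetric positive definite matrix $G$, put $\langle x,y\rangle_G=\langle x,Gy\rangle$ and $\|x\|_G^2=\langle x,x\rangle_G$. The nearest point $p=P_C^G(y)$ of a nonempty closed convex set $C$ is characterized by

$$p\in C,\qquad \langle y-p,\,c-p\rangle_G\le0\quad\text{for all }c\in C. \tag{2.1}$$

**Definition 2.1** (boxed problem). Let $J_1,\dots,J_m$ be nonempty sets covering $\{1,\dots,n\}$, and let $\hat C_i\subseteq[0,1]^{J_i}$ be nonempty, closed, and convex. The sets

$$C_i=\{x\in\mathbb R^n\mid x_{[J_i]}\in\hat C_i\},\qquad i=1,\dots,m,$$

form a boxed problem. It is *consistent* if they have a common point. Its size and its proximity function are

$$N=\sum_{i=1}^m|J_i|\le mn,\qquad F(x)=\max_i\ \min_{p\in C_i}\|x-p\|_\infty .$$

**Definition 2.2** (weights and spread). A weight matrix for $C_i$ is a matrix $G=\operatorname{diag}(g_j)$ with $g_j>0$ for $j\in J_i$ and $g_j=0$ otherwise. The seminorm-induced oblique projection $P_{C_i}^G(y)$ replaces $y_{[J_i]}$ by its nearest point in $\hat C_i$ for these weights, and leaves the other components unchanged. The spread of $G$ is $\max_{j\in J_i}g_j/\min_{j\in J_i}g_j$.

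In the terminology of [2], $C_i$ is directionally affine with respect to $G$. The nonzero entries of a fair sequence lie in an interval $[\beta,1]$, so its spread is at most $1/\beta$.

**Example 2.3.** Let $\hat C_i$ be the intersection of $[0,1]^{J_i}$ with a hyperplane $\langle a,x\rangle=b$, where $J_i$ is the support of $a$. For $j\in J_i$, the projection is $y_j+ta_j/g_j$ truncated to $[0,1]$. The scalar $t$ solves one monotone piecewise linear equation.

**Definition 2.4** (projection algorithms). A projection algorithm knows $\varepsilon$ and $J_1,\dots,J_m$, and learns about the sets only by requesting projections. Each request $(i,G,y)$ may depend measurably on all earlier answers and on internal randomness, and so may the output. A *round* consists of at most one request for each set. Let $Q(m,n,\kappa,\varepsilon)$ be the least number of rounds in which some algorithm, using spread at most $\kappa$, outputs $x$ with $F(x)\le\varepsilon$ with probability at least $1/2$ on every consistent boxed problem.

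The points $y$ are unrestricted, and all computation other than projections is free. Relaxation, extrapolation, and momentum are therefore included. Our goal is the following theorem.

**THEOREM 2.5.** *There are absolute constants $c,c',\varepsilon_0>0$ such that, for $m\ge2$ and $0<\varepsilon\le\varepsilon_0$, the number $Q=Q(m,n,\kappa,\varepsilon)$ has the following properties.*

(i) *If $\kappa\ge mn$ and $n\ge\varepsilon^{-10}$, then*

$$c\,\frac{\log n}{\varepsilon}\le Q\le c'\,\frac{\log(mn)}{\varepsilon}.$$

(ii) *If $1\le\kappa\le n\varepsilon^{300}$, then*

$$c\left(\frac{\log n}{\varepsilon}+\frac{\log(n/\kappa)}{\varepsilon^2}\right)\le Q\le c'\left(\frac{\log n}{\varepsilon}+\frac{\log(mn/\kappa)}{\varepsilon^2}\right).$$

The scheme of [2] itself attains neither bound, however its weights are chosen.

**Example 2.6.** That scheme is $x^+=x+\lambda\sum_iG_i(P_{C_i}^{G_i}(x)-x)$, with $\sum_iG_i=I$ and $0<\lambda\le1$. Let $\mu(x)$ be the mean of $x_2,\dots,x_n$, and take

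$$C_1=\{x\in[0,1]^n\mid x_1+\mu(x)\ge1\},\qquad C_2=\{x\mid x_1=0\}.$$

Starting from $0$, the iterates stay in the cube, whose points are within Euclidean distance 1 of each set. Convexity and $G_i\preceq I$ give $\|x^+-x\|_2^2\le2$. But $F(x)\le1/8$ forces $\mu(x)\ge5/8$. Hence this accuracy takes at least $0.4\sqrt{n-1}$ iterations.

The next proposition is the standard estimate for the alternating direction method, stated for an arbitrary shift $s$.

**PROPOSITION 2.7.** *Let $\mathbf C,\mathbf D$ be closed convex sets with a common point $z$, and let $G$ be positive definite. For any vectors $q$ and $s$, put $p=P_{\mathbf C}^G(q-s)$, $q^+=P_{\mathbf D}^G(p+s)$, and $r=p-q^+$. Then*

$$\|q^+-z\|_G^2+2\langle s,r\rangle_G+\|r\|_G^2\le\|q-z\|_G^2-\|q-p\|_G^2. \tag{2.2}$$

*Proof.* Applying (2.1) to both projections with $c=z$ and adding gives

$$\langle q-p,z-p\rangle_G+\langle p-q^+,z-q^+\rangle_G+\langle s,r\rangle_G\le0 .$$

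Expand the first two terms by $2\langle a,b\rangle_G=\|a\|_G^2+\|b\|_G^2-\|a-b\|_G^2$. $\square$

## 3. The weight-doubling algorithmic scheme

The scheme has two parameters: a cap $\kappa\in\{1,2,4,\dots\}\cup\{\infty\}$ and a number $\eta\in[0,1]$. Define

$$\psi(u)=\frac{\sinh \eta u}{\eta},\qquad \Psi(u)=\frac{2(\cosh\eta u-1)}{\eta^2},$$

with $\psi(u)=u$ and $\Psi(u)=u^2$ when $\eta=0$. Thus $\Psi'=2\psi$ and $\Psi(u)\ge u^2$. On vectors, $\psi$ acts componentwise. Each set has a weight matrix $G_i=\operatorname{diag}(g_{ij})$ and a vector $u_i=(u_{ij})$ of accumulated residuals. Both vanish outside $J_i$.

**Algorithm 3.1.** *Initialization:* $x^0\in[0,1]^n$ is arbitrary, and $g_{ij}=1$, $u_{ij}=0$ for $j\in J_i$.

*Iterative step:* given $x^k$, do the following.

(a) For every $i$, compute $p_i=P_{C_i}^{G_i}\big(x^k-\psi(u_i)\big)$.

(b) For every $j$, let $x_j^{k+1}$ be the truncation to $[0,1]$ of

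$$\frac{\sum_i g_{ij}\big(p_{ij}+\psi(u_{ij})\big)}{\sum_i g_{ij}} .$$

(c) For every $i$ and $j\in J_i$, add $p_{ij}-x_j^{k+1}$ to $u_{ij}$. If now $|u_{ij}|\ge2$ and $g_{ij}<\kappa$, double $g_{ij}$ and reset $u_{ij}$ to zero.

*Output:* $\bar x^K=(x^1+\dots+x^K)/K$.

Each iteration is one round, and the spread never exceeds $\kappa$.

**THEOREM 3.2.** *Apply Algorithm 3.1 to a consistent boxed problem, and let $K\ge1$.*

(i) *If $\eta=0$ and $\kappa=\infty$, then no weight ever exceeds $N$, the sequence $\{x^k\}$ converges to a point of $\cap_iC_i$, and*

$$F(\bar x^K)\le\frac{2+3\log_2N}{K}. \tag{3.1}$$

(ii) *If $0<\eta\le1$ and $\kappa<\infty$, then*

$$F(\bar x^K)\le\frac{2+3\log_2\kappa}{K}+\frac{\ln(2+2N/\kappa)}{\eta K}+2\eta. \tag{3.2}$$

Taking $\eta=\varepsilon/4$ in (ii), and rounding the permitted spread down to a power of two, gives the upper bounds of Theorem 2.5. We first prove a version for two arbitrary sets, which is needed again in Section 4.

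**PROPOSITION 3.3.** *Let $\mathbf C,\mathbf D\subseteq[0,1]^N$ be closed convex sets with a common point. Starting from $q^0\in[0,1]^N$, $G=I$, and $u=0$, iterate*

$$p^{k+1}=P_{\mathbf C}^G\big(q^k-\psi(u)\big),\quad q^{k+1}=P_{\mathbf D}^G\big(p^{k+1}+\psi(u)\big),\quad u\leftarrow u+p^{k+1}-q^{k+1}, \tag{3.3}$$

*followed each time by the doubling rule in* (c). *Let $\bar p,\bar q$ be the means of the iterates with indices $1,\dots,K$. Then $\|\bar p-\bar q\|_\infty$ is bounded by the right-hand side of (3.1) in case* (i)*, and by that of (3.2) in case* (ii)*. In case* (i)*, the weights are at most $N$ and $\{q^k\}$ converges to a point of $\mathbf C\cap\mathbf D$.*

*Proof.* Fix $z\in\mathbf C\cap\mathbf D$ and consider

$$W=\sum_{l=1}^Ng_l\big((q_l-z_l)^2+1+\Psi(u_l)\big).$$

Initially $W\le2N$. For $|r|\le1$, Taylor's formula gives

$$\Psi(u+r)\le\Psi(u)+2\psi(u)r+r^2+\big(\cosh(\eta|u|+\eta)-1\big).$$

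Since $\cosh(a+b)\le2\cosh a\cosh b-1$ and $\cosh\eta\le1+\eta^2$, the last term is at most

$$2\big(1+\tfrac12\eta^2\Psi(u)\big)(1+\eta^2)-2\le2\eta^2\big(1+\Psi(u)\big).$$

Every component of $r=p^{k+1}-q^{k+1}$ lies in $[-1,1]$. Therefore (2.2), with $s=\psi(u)$, shows that (3.3) changes $W$ to a value

$$W^+\le(1+2\eta^2)W-\|q^k-p^{k+1}\|_G^2. \tag{3.4}$$

A doubling in component $l$ changes $W$ by

$$g_l\big((q_l-z_l)^2+1-\Psi(u_l)\big)\le g_l(1+1-4)<0 .$$

Thus the discarded residual pays for the change of metric, and

$$W\le2Ne^{2\eta^2K} \tag{3.5}$$

throughout the first $K$ iterations.

The number $K(\bar p_l-\bar q_l)$ is the final value of $u_l$ plus the values discarded at the doublings of $g_l$. Each discarded value has modulus less than 3. Hence

$$K|\bar p_l-\bar q_l|\le|u_l|+3\log_2g_l. \tag{3.6}$$

In case (ii), we have $g_l\le\kappa$. If $g_l<\kappa$, then $|u_l|<2$. If $g_l=\kappa$, then (3.5) and $\Psi(u)\ge e^{\eta|u|}-2$ give

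$$e^{\eta|u_l|}\le(2+2N/\kappa)\,e^{2\eta^2K}.$$

In both situations (3.6) yields the required bound.

In case (i), just before a doubling we have $5g_l\le W\le2N$. So $g_l\le N$ always. Also $|u_l|<2$ after every iteration, and (3.6) yields the required bound.

It remains to prove convergence in case (i). The weights are eventually constant. By (3.4), $q^k-p^{k+1}\to0$, so all cluster points of $\{q^k\}$ lie in $\mathbf C\cap\mathbf D$. If $z,z'$ are two of them, the corresponding values of $W$ both converge. So does their difference $\|q^k-z\|_G^2-\|q^k-z'\|_G^2$. Its limit equals both $-\|z-z'\|_G^2$ and $\|z-z'\|_G^2$, whence $z=z'$. $\square$

*Proof of Theorem 3.2.* Index $\mathbb R^N$ by the pairs $(i,j)$ with $j\in J_i$, and put

$$\mathbf C=\hat C_1\times\dots\times\hat C_m,\qquad\mathbf D=\{(x_{[J_1]},\dots,x_{[J_m]})\mid x\in[0,1]^n\}.$$

Steps (a) and (b) are the two projections in (3.3), with $q^k_{ij}=x^k_j$. By convexity $\bar p\in\mathbf C$, so $F(\bar x^K)\le\|\bar p-\bar q\|_\infty$. Proposition 3.3 gives all the assertions. $\square$

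## 4. Analysis of the inconsistent case

When the sets do not intersect, the natural goal is to minimize $F$. This costs only a constant factor more.

**THEOREM 4.1.** *For every boxed problem, consistent or not, and $0<\varepsilon\le1/2$, a point with $F(x)\le\min F+\varepsilon$ can be found deterministically in $O(\varepsilon^{-1}\log(2N))$ rounds with spread at most $N$. For any $\kappa\ge1$, it can be found in*

$$O\big(\varepsilon^{-1}\log(2\kappa)+\varepsilon^{-2}\log(2+N/\kappa)\big)$$

*rounds with spread at most $\kappa$.*

*Proof.* For $p\in\mathbb R^N$ and $\tau\ge0$, define

$$\omega(p)=\tfrac12\max\{|p_{ij}-p_{i'j}|\mid j\in J_i\cap J_{i'}\},\qquad\mathbf D_\tau=\{q\in[0,1]^N\mid\omega(q)\le\tau\}.$$

Let $x(p)_j$ be the midpoint of the range of the numbers $p_{ij}$. For $p\in\mathbf C$ we have $F(x(p))\le\omega(p)$. Conversely, nearest points to any $x$ in the maximum norm form a $p\in\mathbf C$ with $\omega(p)\le F(x)$. Thus $\mathbf C$ meets $\mathbf D_\tau$ exactly when $\tau\ge\min F$. Projecting onto $\mathbf D_\tau$ requires no access to the sets $C_i$.

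We maintain a number $a\le\min F$ and a point with $F(x)\le b$. Initially $a=0$, $b=1/2$, and $x$ is the center of the cube. While $b-a>\varepsilon$, put $\alpha=(b-a)/3$ and $\tau=a+\alpha$. Run the iteration of Proposition 3.3 on $\mathbf C$ and $\mathbf D_\tau$ for as many steps as guarantee accuracy $\alpha$ when these sets meet.

If $\omega(\bar p)\le\tau+\alpha$, replace $x$ by $x(\bar p)$ and $b$ by $\tau+\alpha$. Otherwise $\|\bar p-\bar q\|_\infty>\alpha$, because $\omega(\bar q)\le\tau$. Then $\tau<\min F$, and we replace $a$ by $\tau$.

In either case $b-a$ shrinks by the factor $2/3$. All values of $\alpha$ exceed $\varepsilon/3$, and summing the geometrically increasing costs proves the theorem. $\square$

## 5. Lower bounds for arbitrary weights

In Sections 5 and 6, all sets involve all components. We construct them in a cube $[-R,R]^n$, where the permitted error is $2R\varepsilon$. Rescaling to $[0,1]^n$ commutes with projections. A problem with two sets is extended to $m$ sets by adding copies of the cube. The symbols $c$ and $\varepsilon_0$ denote sufficiently small positive absolute constants. "With high probability" means with probability tending to 1, uniformly, as $\varepsilon_0\to0$.

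For randomized algorithms we draw the problem at random. By averaging, it suffices to show that the algorithm fails with high probability for each fixed value of its internal randomness. We do this by describing a *simulated run*, whose answers use only part of the random data. If every simulated answer is the true projection, then the simulated run is the actual run.

We use Hoeffding's inequality [9]. Consider the mean of $b$ terms in $[-1,1]$ that are independent, or are sampled without replacement from a fixed list. It differs from its expectation by more than $\delta$ with probability at most

$$2\exp(-b\delta^2/2). \tag{5.1}$$

**THEOREM 5.1.** *Let $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-10}$. An algorithm that achieves $F\le\varepsilon$ with probability at least $1/2$ on every consistent boxed problem with two sets needs at least $c\,\varepsilon^{-1}\log n$ projections. This holds even if arbitrary positive definite matrices are allowed.*

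*Proof.* Put

$$\gamma=5\varepsilon,\qquad T=\Big\lfloor\frac{\ln n}{12\gamma}\Big\rfloor,\qquad\delta=\frac{\gamma}{2T},\qquad n_0=n,\qquad n_{t+1}=\lfloor(1-2\gamma)n_t\rfloor .$$

While $n_t\ge\sqrt n$, we have $n_{t+1}\ge(1-3\gamma)n_t\ge e^{-6\gamma}n_t$. Hence $n_T\ge\sqrt n$.

Let $S_0=\{1,\dots,n\}$, and let $S_{t+1}$ be a uniformly random subset of $S_t$ of size $n_{t+1}$. Write $\mu_t(x)$ for the mean of $x$ over $S_t$, and consider the constraints

$$(-1)^t\mu_t(x)\ge\gamma-t\delta,\qquad t=0,\dots,T. \tag{5.2}$$

The set $C_1$ consists of the points of $[-1,1]^n$ that satisfy those with even $t$. The set $C_2$ is defined likewise with odd $t$.

To find a common point, let $z$ equal $(-1)^T\gamma$ on $S_T$ and

$$(-1)^t\gamma\,\frac{n_t+n_{t+1}}{n_t-n_{t+1}}\quad\text{on }S_t\setminus S_{t+1}.$$

Then $\|z\|_\infty\le1$, and backward induction gives $\mu_t(z)=(-1)^t\gamma$.

Suppose the algorithm makes $T-1$ requests. In the simulated run, answer the $k$th request using only the constraints with index at most $k$. That request is then determined by $S_0,\dots,S_{k-1}$. Let $t\in\{k-1,k\}$ be the last index retained in the requested set. The answer $x$ satisfies constraint $t$ and is determined by $S_0,\dots,S_t$.

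Given these sets, each $S_s$ with $s>t$ is a uniform subset of $S_t$. By (5.1), $|\mu_s(x)-\mu_t(x)|\le\delta$ except with probability $2\exp(-\sqrt n\,\delta^2/2)$. If this holds for all $s>t$, then $x$ satisfies all later constraints of the same parity. It is a nearest point in a larger set and lies in the true set, so it is the true projection.

Truncate the simulated output $\hat x$ to $[-1,1]^n$, which does not increase its errors. It is determined by $S_0,\dots,S_{T-1}$. So $|\mu_T(\hat x)-\mu_{T-1}(\hat x)|\le\delta$, with the same exceptional probability. But if $\hat x$ is within $2\varepsilon$ of both sets, the last two constraints give

$$|\mu_T(\hat x)-\mu_{T-1}(\hat x)|\ge\gamma+\delta-4\varepsilon>\delta .$$

The total exceptional probability is at most $2T^2\exp(-\sqrt n\,\delta^2/2)$. This tends to zero, since $\delta\ge6\gamma^2/\ln n$ and $\gamma\ge n^{-1/10}$. $\square$

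Algorithm 3.1 uses $O(m\varepsilon^{-1}\log(mn))$ individual projections. The next proposition, which adapts the constructions of [1, 18], shows that other controls can save at most the logarithm.

**PROPOSITION 5.2.** *Let $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-10}$, and $2\le m\le n$. An algorithm that achieves $F\le\varepsilon$ with probability at least $1/2$ on every consistent boxed problem with $m$ sets needs at least $cm/\varepsilon$ individual projections, whatever its weights and its order of visiting the sets.*

*Proof.* Take $T=\lfloor1/(16\varepsilon)\rfloor$ disjoint blocks of $b=\lfloor n/T\rfloor$ components. Let $w_t$ be independent uniform sign vectors on these blocks. Put $\ell_t(x)=\langle w_t,x\rangle/b$ and $\ell_0\equiv1$. For $t=1,\dots,T$, assign the constraint

$$\ell_t(x)\ge\ell_{t-1}(x)-2\varepsilon$$

to an independent uniform index $i_t\in\{1,\dots,m\}$. Let $C_i$ be the part of $[-1,1]^n$ satisfying the constraints assigned to $i$. The point $\sum_tw_t$ is feasible. A point of the cube within $2\varepsilon$ of all sets has $\ell_T\ge1-6\varepsilon T\ge5/8$.

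The simulated run keeps a counter $t$, initially zero. On a request for $C_i$, it increases $t$ as long as $t<T$ and $i_{t+1}=i$. It then answers using only the constraints with index at most $t$. The signs $w_s$ with $s>t$ have not been used. By (5.1), with high probability every answer has $|\ell_s|\le\varepsilon$ for all such $s$. The constraints with index at least $t+2$ then hold, and constraint $t+1$ does not belong to $C_i$. So the answers are true. Likewise, if the counter ends below $T$, the truncated output has $|\ell_T|\le\varepsilon$ and fails.

Each request causes at most one unsuccessful comparison of $i$ with $i_{t+1}$, and the run learns about $i_{t+1}$ only from these comparisons. Conditionally on the past, finding $i_{t+1}$ takes at least $(m-1)/2$ unsuccessful comparisons with probability at least $1/2$. So, with high probability, the counter needs at least $T(m-1)/8$ requests to reach $T$. $\square$

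## 6. Lower bounds for restricted weights

The next theorem, together with Theorems 3.2 and 5.1, completes the proof of Theorem 2.5.

**THEOREM 6.1.** *Let $\varepsilon\le\varepsilon_0$ and $1\le\kappa\le n\varepsilon^{300}$. Suppose an algorithm uses only positive definite matrices, diagonal or not, of condition number at most $\kappa$. If it achieves $F\le\varepsilon$ with probability at least $1/2$ on every consistent boxed problem with two sets, then it needs at least $c\,\varepsilon^{-2}\log(n/\kappa)$ projections.*

In the hard problem, a short block of components ranges over mixtures of random convex bodies. All these mixtures stay away from zero unless the last body is used. Using a new body also requires moving a very long block, and weights of spread $\kappa$ cannot make this cheap. As a result, a projection uncovers only one new body.

*Proof.* **The construction.** Put

$$d=\lfloor(n/\kappa)^{1/10}\rfloor,\quad\gamma=192\varepsilon,\quad T=\Big\lfloor\frac{\ln d}{8\gamma^2}\Big\rfloor,\quad b=\lceil\kappa d^8\rceil,\quad\delta=d^{-2},\quad a=d^{11/20}.$$

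Since $d\ge\lfloor\varepsilon^{-30}\rfloor$, a small $\varepsilon_0$ makes $d$ as large as we need and ensures

$$d^{-1/30}\le\gamma\le1,\qquad2\le T\le d^{1/10},\qquad d+Tb\le n .$$

Write points as $x=(\xi,v)$, with $\xi\in\mathbb R^d$ and $v=(v_1,\dots,v_T)\in(\mathbb R^b)^T$. Any remaining components are zero in both sets.

Choose independent uniform sign vectors $\sigma_0,\dots,\sigma_{T-1}\in\{\pm1\}^d$ and $w_1,\dots,w_T\in\{\pm1\}^b$. Put $\ell_t(v)=\langle w_t,v_t\rangle/b$. Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and define

$$H(\sigma,r)=\{q\in[-1,1]^d\mid\|q-\sigma\|_1\le r\},$$

$$E_t=H\big(\sigma_t,\,2a(T-t)\big)+\frac{T-t}{T}B\quad(0\le t<T),\qquad E_T=\{0\}.$$

Let $\varphi_t(f)=\max_{q\in E_t}\langle f,q\rangle$. With $L=3\sqrt d$, every $E_t$ lies in the ball $(L/2)B$.

For $0\le t\le T$, let $A^t$ consist of all $(\xi,v)$ with $\|v\|_\infty\le1$ that admit a representation

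$$\xi=e+\sum_{s=0}^t\lambda_sq_s,\qquad e\in B,\quad q_s\in E_s,\quad\lambda_s\ge0,\quad\sum_{s=0}^t\lambda_s=1, \tag{6.1}$$

in which

$$\lambda_s+\dots+\lambda_t\le\ell_s(v)+\delta,\qquad s=1,\dots,t. \tag{6.2}$$

The set $A^t$ is nonempty, compact, and convex, and lies in $[-3,3]^n$. It depends only on the random vectors with index at most $t$. Take

$$C_1=A^T,\qquad C_2=\{(0,v)\mid\|v\|_\infty\le1\}.$$

The point $(0,w_1,\dots,w_T)$ lies in both sets, as is seen by taking $\lambda_T=1$.

Suppose the algorithm makes $T-1$ requests. In the simulated run, requests for $C_2$ are answered truly. If the $k$th request is for $C_1$, it is answered by projecting onto $A^k$. Thus the $k$th request depends only on random vectors with index less than $k$.

**Two likely events.** Fix such a request $(G,y)$, scaled so that $I\preceq G\preceq\kappa I$. Put

$$x=(\xi,v)=P_{A^k}^G(y),\qquad x^\circ=(\xi^\circ,v^\circ)=P_{A^{k-1}}^G(y).$$

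Let $f$ and $f^\circ$ be the first $d$ components of $G(y-x)$ and $G(y-x^\circ)$. The point $x^\circ$ and the vector $f^\circ$ are independent of the random vectors with index at least $k$. The point $x$ is independent of those with index greater than $k$. We claim that, with high probability and simultaneously for all requests,

$$|\ell_k(v^\circ)|\le\delta,\qquad|\ell_s(v)|\le\delta\quad(s>k), \tag{6.3}$$

$$\varphi_k(f^\circ)\ge\varphi_s(f^\circ)+\|f^\circ\|_2/T\quad(s>k). \tag{6.4}$$

Statement (6.3) follows from (5.1), since $b\delta^2\ge d^4$.

For (6.4) we use concentration on the discrete cube [12]. If $\Omega\subseteq\{\pm1\}^d$ has measure at least $1/2$, then a uniform sign vector is within $\ell_1$-distance $a$ of $\Omega$, except with probability at most $2\exp(-a^2/(8d))$. Here this equals $2\exp(-d^{1/10}/8)$.

Condition on the random vectors with index less than $k$, and put

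$$X(\sigma)=\max\{\langle f^\circ,q\rangle\mid q\in H(\sigma,\,2a(T-k)-a)\}.$$

Since $X(\sigma)\ge\langle f^\circ,\sigma\rangle$, the variable $X$ has a median $M\ge0$. Apart from the exceptional events, $\sigma_k$ is within distance $a$ of $\{X\ge M\}$, and each $\sigma_s$ with $k<s<T$ is within distance $a$ of $\{X\le M\}$. The triangle inequality then gives

$$\varphi_k(f^\circ)\ge M+\frac{T-k}{T}\|f^\circ\|_2,\qquad\varphi_s(f^\circ)\le M+\frac{T-s}{T}\|f^\circ\|_2 .$$

The second inequality also holds for $s=T$, because $M\ge0$. A union bound over $O(T^2)$ events proves the claim.

**Stability of the normal.** The vector $f$ depends on $\sigma_k$, so concentration does not apply to it directly. We deduce from (6.3) and (6.4) that nevertheless

$$\varphi_k(f)\ge\varphi_s(f)\qquad(s>k). \tag{6.5}$$

Fix representations (6.1)–(6.2) of $x$ and $x^\circ$. Denote their terms in $B$ by $e$ and $e^\circ$, and let $\lambda_s,q_s$ refer to $x$. By (2.1), $e$ maximizes $\langle f,\cdot\rangle$ over $B$, and $e^\circ$ maximizes $\langle f^\circ,\cdot\rangle$ over $B$. Moreover,

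$$(\xi^\circ-e^\circ+e,\ v^\circ)\in A^k,\qquad\big(\xi-e+e^\circ+\lambda_k(q_{k-1}-q_k),\ v\big)\in A^{k-1}.$$

The first inclusion uses $\ell_k(v^\circ)\ge-\delta$. The second moves the mass $\lambda_k$ to the index $k-1$. Insert these points in (2.1), for $x$ and $x^\circ$ respectively, and add. With $\Delta=\|x-x^\circ\|_G$, this gives

$$\Delta^2+\langle f,e-e^\circ\rangle+\langle f^\circ,e^\circ-e\rangle\le\lambda_kL\|f^\circ\|_2 .$$

Both inner products are nonnegative. If $f^\circ=0$, then $x=x^\circ$ and $f=0$. If $f=0$, then (6.5) is trivial. Otherwise $e=f/\|f\|_2$ and $e^\circ=f^\circ/\|f^\circ\|_2$, so

$$\Delta^2+\tfrac12\|f^\circ\|_2\,\|e-e^\circ\|_2^2\le\lambda_kL\|f^\circ\|_2. \tag{6.6}$$

Suppose first that $\Delta\le\delta\sqrt b$. Then (6.2) and (6.3) give

$$\lambda_k\le\ell_k(v)+\delta\le2\delta+\Delta/\sqrt b\le3\delta .$$

By (6.6), $\|e-e^\circ\|_2^2\le6\delta L=18d^{-3/2}$.

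Suppose instead that $\Delta>\delta\sqrt b$. By (6.6), $\|f^\circ\|_2\ge\Delta^2/L$, while $\|f-f^\circ\|_2\le\sqrt\kappa\,\Delta$. Hence

$$\|e-e^\circ\|_2\le\frac{2\|f-f^\circ\|_2}{\|f^\circ\|_2}\le\frac{2\sqrt\kappa\,L}{\delta\sqrt b}\le6d^{-3/2}.$$

In both cases $L\|e-e^\circ\|_2\le15d^{-1/4}\le1/T$. Since $\varphi_k-\varphi_s$ is $L$-Lipschitz, (6.4) implies (6.5).

**The simulated answers are true.** By (6.3), $x\in A^T$, with $\lambda_s=0$ for $s>k$. Let $x'\in A^T$ be arbitrary. In a representation of $x'$, replace every $q'_s$ with $s>k$ by a maximizer of $\langle f,\cdot\rangle$ over $E_k$. The resulting point $x''$ lies in $A^k$. By (6.5) and (2.1),

$$\langle y-x,\,x'-x\rangle_G\le\langle y-x,\,x''-x\rangle_G\le0 .$$

Thus $x=P_{C_1}^G(y)$.

**The output fails.** Define $\pi\in\mathbb R^d$ by

$$\pi_j=\frac1d\prod_{t=0}^{T-1}(1+\gamma\sigma_{tj})\ge0 .$$

Then $\mathbb E\|\pi\|_1=1$, $\mathbb E\langle\pi,\sigma_t\rangle=\gamma$, and $\mathbb E\|\pi\|_2^2=(1+\gamma^2)^T/d\le d^{-7/8}$. By independence over $j$, the variances of $\|\pi\|_1$ and $\langle\pi,\sigma_t\rangle$ are also at most $d^{-7/8}$. The inequalities of Markov and Chebyshev show that, with high probability,

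$$\|\pi\|_1\le2,\qquad\|\pi\|_2\le d^{-2/5},\qquad\langle\pi,\sigma_t\rangle\ge\gamma/2\quad(t<T). \tag{6.7}$$

Let $(\hat\xi,\hat v)$ be the simulated output, with $\hat v$ truncated to $[-1,1]$. It is independent of $w_T$, so $|\ell_T(\hat v)|\le\delta$ with high probability.

Suppose it is within $6\varepsilon$ of both sets. Then some $(\xi,v)\in A^T$ has

$$\|\xi\|_\infty\le12\varepsilon=\gamma/16,\qquad\lambda_T\le\ell_T(v)+\delta\le2\delta+6\varepsilon\le1/2 .$$

The first inequality gives $\langle\pi,\xi\rangle\le\gamma/8$. On the other hand, for $t<T$, every point of $E_t$ is within Euclidean distance $\sqrt{4aT}+1$ of $\sigma_t$. So (6.1) and (6.7) give

$$\langle\pi,\xi\rangle\ge(1-\lambda_T)\frac\gamma2-d^{-2/5}\big(\sqrt{4aT}+2\big)\ge\frac\gamma4-4d^{-3/40}>\frac\gamma8 ,$$

a contradiction. Therefore at least $T\ge c\,\varepsilon^{-2}\log(n/\kappa)$ projections are needed. $\square$

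A large spread is thus necessary for the acceleration. For deterministic algorithms it is not sufficient: the weights must also respond to the answers.

**THEOREM 6.2.** *Let $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-10}$, and fix positive diagonal matrices $G^1,G^2,\dots$ of arbitrary spread. Suppose a deterministic algorithm uses $G^k$ in its $k$th projection onto $C_1$, and achieves $F\le\varepsilon$ on every consistent boxed problem with two sets involving all components. Then it needs at least $c\,\varepsilon^{-2}\log n$ projections.*

*Proof.* Put $d=\lfloor\sqrt n\rfloor$, $\gamma=32\varepsilon$, and $T=\lfloor\ln d/(2\gamma^2)\rfloor$. For small $\varepsilon_0$ we have $\gamma\le1$, $T\le\sqrt d/12$, and $(2T+3)d\le n$.

For $k=1,\dots,T+1$ in turn, let $I_k$ consist of $2d$ indices of largest $G^k$-weight among those not yet chosen. Let $S$ consist of $d$ further indices. Take

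$$C_2=\{x\in[-2,2]^n\mid x_{[S]}=0\}.$$

We construct $C_1$ while answering $T$ requests for it. We use the fact that the section of $[-1,1]^J$ by $r$ homogeneous linear equations has a vertex, and that all but at most $r$ components of a vertex are $\pm1$. Products of vectors below are componentwise.

Let $z_0=0$, and let $\pi_0$ be the uniform probability vector on $S$. Suppose the earlier answers $x^s$ have normals $\nu_s=G^s(y^s-x^s)$, and let $y^k$ be the next request. Choose vertices $h_k$ and $\sigma_k$ of cube sections, supported on $I_k$ and $S$ respectively, under the following conditions:

- both are orthogonal to $\nu_1,\dots,\nu_{k-1}$ and to $G^ky^k$;
- $\sigma_k$ is also orthogonal to $\pi_{k-1}$ and $\pi_{k-1}^2$, and to $G^k\sigma_s$ and $\pi_{k-1}\sigma_s$ for all $s<k$.

At least $d$ components of $h_k$ are $\pm1$. By the choice of $I_k$, it follows that $\|h_k\|_{G^k}\ge\|\sigma_k\|_{G^k}$. Put

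$$a_k=z_{k-1}+h_k+\sigma_k,\qquad z_k=z_{k-1}+2h_k,\qquad\pi_k=\pi_{k-1}(1+\gamma\sigma_k).$$

Answer with the $G^k$-projection $x^k=\sum_{s\le k}\lambda_sa_s$ of $y^k$ onto $\operatorname{conv}\{a_1,\dots,a_k\}$. The orthogonality conditions and the disjoint supports give

$$\langle\nu_k,z_k-a_k\rangle=\langle\nu_k,h_k-\sigma_k\rangle=-\lambda_k\big(\|h_k\|_{G^k}^2-\|\sigma_k\|_{G^k}^2\big)\le0 .$$

Hence $\langle\nu_k,z_k-x^k\rangle\le0$.

Let $\hat x$ be the output. Choose $h\in[-1,1]^{I_{T+1}}$ orthogonal to $\nu_1,\dots,\nu_T$, with some component $h_j=\pm1$. Replacing $h$ by $-h$ if necessary, assume $h_j\hat x_j\le0$. Put

$$z=z_T+h,\qquad C_1=\operatorname{conv}\{a_1,\dots,a_T,z\}\subseteq[-2,2]^n .$$

Then $z\in C_1\cap C_2$. The vectors $z-z_k$ and $a_s-z_k$, for $s>k$, are orthogonal to $\nu_k$. So (2.1) shows that every answer was the true projection onto $C_1$.

The conditions on $\sigma_k$ imply that each $\pi_k$ is a probability vector, with

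$$\|\pi_k\|_2^2\le(1+\gamma^2)^k/d\le d^{-1/2}.$$

At most $3T$ components of $\sigma_k$ on $S$ differ from $\pm1$. The same conditions therefore give

$$\langle\pi_T,\sigma_k\rangle=\gamma\langle\pi_{k-1},\sigma_k^2\rangle\ge\gamma\big(1-\sqrt{3T}\,d^{-1/4}\big)\ge\gamma/2 .$$

Suppose $\hat x$ is within $4\varepsilon$ of both sets. Let $p\in C_1$ be within $4\varepsilon$ of $\hat x$, and let $\lambda$ be the coefficient of $z$ in $p$. Since $p_j=\lambda h_j$, we have $\lambda\le4\varepsilon<1/2$. Hence $\langle\pi_T,p\rangle>\gamma/4$. This contradicts $\|p_{[S]}\|_\infty\le8\varepsilon=\gamma/4$. $\square$

By Theorem 3.2(ii) with $\kappa=1$, orthogonal projections already attain the order in Theorem 6.2.
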